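\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\A}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ex}{Expl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Sharp exponents for regularized fictitious play]{Sharp Exponents for Entropy-Regularized Fictitious Play in Monotone Mean-Field Games of Optimal Stopping}
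\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to logarithmic factors, the worst-case speed of the entropy-regularized fictitious play of Dianetti, Dumitrescu, Ferrari and Xu for monotone mean-field games of optimal stopping. Under their Lipschitz conditions on the interaction, and with cumulative residual entropy at temperature $\lambda\in(0,1]$, the exploitability after $n$ steps is $O((1\vee\lambda n)^{-1/3})$. We construct a single game in which the algorithm, started from immediate stopping, attains this bound up to a power of $\log n$ for all such $\lambda$ and all $n\ge2$. Hence the rate $O(1/n)$, recently proved for smooth stopping rewards, fails under the original assumptions. In the same example, no nonincreasing schedule of temperatures in $(0,1]$ reduces the unregularized exploitability faster than $n^{-1/4}$, up to logarithms, and this exponent is attained. For interactions of H\"older regularity $\alpha\in(0,2)$, the two exponents are $\alpha/(4-\alpha)$ and $\alpha/4$. The obstruction comes from the regularizer: the Shannon entropy of the stopping density gives accuracy $O(n^{-1/2}\log n)$ whenever the stopping reward is also H\"older continuous, as it is in our example.
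\end{abstract}

\maketitle

\noindent\textbf{Keywords}: mean-field game of optimal stopping, entropy regularization, fictitious play, exploitability, lower bound.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 60G40, 91A26, 93E20.

\section{Introduction}

Mean-field games of optimal stopping (OS-MFGs) describe large populations in which each agent decides when to leave; see \cite{Ber,BDT,CDL,Nutz}. To make such games accessible to learning algorithms, Dianetti, Dumitrescu, Ferrari and Xu \cite{DDFX} represent a strategy by the conditional probability $\xi_t$ of having stopped by time $t$. Following \cite{DFX}, they add to the reward a cumulative entropy $\lambda\,\E\int\cE(\xi_t)dt$. They prove that fictitious play converges under Lasry--Lions monotonicity and a Lipschitz condition on the interaction \cite[Theorem 4.2]{DDFX}, and that the regularized equilibria approach an equilibrium of the original game as $\lambda\downarrow0$ \cite[Theorem 3.10]{DDFX}. Both results are qualitative.

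In a recent sequel \cite{DDFX2}, the same authors bound the exploitability after $n$ steps, that is, the largest gain from a unilateral deviation, by $O(1/n)$. They work under stronger conditions: in particular, the stopping reward is of class $C^{1,2}$ and depends on the population through one smooth moment. This leaves two questions. How fast is the algorithm under the assumptions of \cite{DDFX}? And how accurately can it solve the original game when the temperature is tuned or lowered along the way?

\medskip
\textbf{Our contributions.} We answer both questions up to logarithmic factors. We consider monotone games in which the population-dependent part of the stopping reward has H\"older regularity $\alpha\in(0,2)$ (Assumption \ref{ass:data}). The setting of \cite{DDFX} falls under $\alpha=1$. Temperatures lie in $(0,1]$, and the entropy is strongly concave with an exponentially integrable derivative, as the cumulative residual entropy is. The worst-case exploitability after $n$ steps is as follows.
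\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $\alpha=1$ & $\alpha\in(0,2)$\\ \hline
regularized game, constant temperature $\lambda$ & $(1\vee\lambda n)^{-1/3}$ & $(1\vee\lambda n)^{-\alpha/(4-\alpha)}$\\
original game, best nonincreasing schedule & $n^{-1/4}$ & $n^{-\alpha/4}$
\end{tabular}
\end{center}
The upper bounds hold for every initialization, with no logarithmic loss (Theorem \ref{thm:upper}). Our main result is the lower bound (Theorem \ref{thm:lower}), which loses a fixed power of $\log n$. For given $\alpha$ and entropy, it holds in one game, with the algorithm started from immediate stopping, simultaneously for all $n\ge2$ and all the schedules in question. The state consists of a constant label and a scalar Brownian motion, and the interaction is linear in the measure. For $\alpha=1$ the game satisfies all the conditions on the data in \cite[Theorem 4.2]{DDFX}. Thus the rate of \cite{DDFX2} does require assumptions beyond those of \cite{DDFX}.

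We also show that the barrier $n^{-\alpha/4}$ is caused by the regularizer. If the stopping reward is H\"older continuous, fictitious play regularized by the Shannon entropy of $d\xi_t/dt$ reaches accuracy $O(n^{-1/2}\log n)$ in the original game (Theorem \ref{thm:shannon}). In our example with $\alpha=1$, accuracy $\varepsilon$ therefore takes about $\varepsilon^{-4}$ best responses with cumulative entropy, and at most about $\varepsilon^{-2}$ with Shannon entropy.

The exponent $1/3$ has a simple informal explanation. Moving the stopping position of a Brownian motion by $\eta$ takes time $\eta^2$. Since the regularizer sees only the distribution function $\xi$, this delay costs about $\lambda\eta^4$. Over the same distance, one iteration can change a Lipschitz stopping reward by $\eta/n$. Below the scale $\eta=(\lambda n)^{-1/3}$, the entropy is thus too weak to damp the best response. At that scale we embed an unregularized finite game, whose actions are interlaced grids on which the Brownian motion may be stopped.

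\medskip
\textbf{Related literature.} Convergence of fictitious play for unregularized OS-MFGs was proved in \cite{DLT}. Our upper bound makes quantitative the exploitability recursion of \cite{Had,DLT,DDFX}. The closest quantitative result is \cite[Theorem 4.6]{DDFX2}, discussed above, and our exponent tends to the one found there as $\alpha\uparrow2$. We know of no earlier lower bound for the algorithm of \cite{DDFX}. For the unregularized iteration in finite-dimensional monotone problems, see \cite{Hough,Harks}.

Slow fictitious play in zero-sum matrix games was exhibited by Daskalakis and Pan \cite{DP} with adversarial tie-breaking, and by Wang \cite{Wang} without ties. Abernethy, Lazarsfeld and Wibisono \cite{ALW} obtain the rate $\Theta(n^{-1/k})$ without ties for every $k\ge2$. These results concern unregularized play, and the exponent $1/3$ in \cite{Wang} is unrelated to ours. Our auxiliary finite game belongs to this line of work. Like the games in \cite{Wang,ALW}, it couples cyclic subgames antisymmetrically, and we borrow from these papers the use of a setup action to create initial scores. We give a separate construction because we need bounded entries, unit margins and a gap of order one during exponentially many steps. Smoothing fictitious play by Shannon entropy is classical in finite games \cite{FL}; for a related regularization of stopping intensities, see \cite{Dong}.

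\medskip
\textbf{Organization of the paper.} Section \ref{sec:model} sets out the model and the algorithm. Section \ref{sec:upper} proves the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:shannon} treats the Shannon entropy. The auxiliary finite game is built in Appendix \ref{app}.

\subsection{General notation}
The time horizon is normalized to $1$, and $p\ge1$ is fixed. For a signed measure $\nu$ on $\R^d$ or on $[0,1]\times\R^d$, set $\|\nu\|:=\int(1+|x|^p)\,d|\nu|$. The $1$-Wasserstein distance is denoted by $d_1$, and the norm of $L^2(\Omega\times[0,1])$ by $\|\cdot\|_2$.

Let $h:[0,1]\times\R^d\to\R$. For $\alpha\in(0,1]$, $[h]_\alpha$ is the least constant such that
\[
|h(t',x')-h(t,x)|\le[h]_\alpha\big(|t'-t|^{\alpha/2}+|x'-x|^\alpha\big).
\]
For $\alpha\in(1,2)$ and $h$ differentiable in $x$, it is the least constant such that $|\nabla_xh|\le[h]_\alpha$ and
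\[
|h(t',x')-h(t,x)-\nabla_xh(t,x)\cdot(x'-x)|\le[h]_\alpha\big(|t'-t|^{\alpha/2}+|x'-x|^\alpha\big).
\]
The positive constants $c,C$ may vary between occurrences. They never depend on the number of iterations or on the temperatures.

\section{Entropy-regularized OS-MFGs and fictitious play}\label{sec:model}

\subsection{Preliminaries and assumptions}
The state solves $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$ with $X_0=x_0$, where $x_0$ is independent of the Brownian motion $W$. Let $(\mathcal F_t)_t$ be the usual augmentation of the filtration of $(x_0,W)$, and let $\mathcal T$ be the set of its stopping times with values in $[0,1]$.

Let $\A$ be the set of adapted, nondecreasing, c\`adl\`ag processes $\xi$ with $\xi_{0-}=0$ and $\xi_1=1$. For $\xi\in\A$ and $u\in(0,1)$, put $\tau^\xi(u):=\inf\{t:\xi_t>u\}$. The randomized stopping time of $\xi$ is $\tau^\xi:=\tau^\xi(U)$, where $U$ is uniform on $(0,1)$ and independent of $(x_0,W)$. The consistency map $\Gamma(\xi)=(m^\xi,\mu^\xi)$ is given by
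\[
m^\xi_t(B):=\E[\one_B(X_t)(1-\xi_t)],\qquad \mu^\xi:=\text{law of }(\tau^\xi,X_{\tau^\xi}).
\]
It is affine in $\xi$. For $\lambda\ge0$, the regularized reward is
\[
J^\lambda(\xi,m,\mu):=\E\bigg[\int_0^1\big(f(t,X_t,m_t)(1-\xi_t)+\lambda\cE(\xi_t)\big)dt+\int_{[0,1]}g(t,X_t,\mu)\,d\xi_t\bigg].
\]

\begin{assumption}\label{ass:data}
For a given $\alpha\in(0,2)$, the following hold.
\begin{enumerate}
\item The coefficients $b,\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. The variable $x_0$ has a finite moment of order $\max\{2,p,4\alpha/(4-\alpha)\}$.
\item The functions $f,g$ are continuous, with $|f(t,x,m)|\le C(1+|x|^p+\|m\|)$ and $|g(t,x,\mu)|\le C(1+|x|^p+\|\mu\|)$.
\item For all $t,x$, all subprobabilities $m,m'$ and all probabilities $\mu,\mu'$ with finite $p$-th moments,
\begin{gather*}
|f(t,x,m)-f(t,x,m')|\le C(1+|x|)\|m-m'\|,\\
[g(\cdot,\cdot,\mu)-g(\cdot,\cdot,\mu')]_\alpha\le C\|\mu-\mu'\|.
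\end{gather*}
\item (Monotonicity.) For all $\xi,\zeta\in\A$,
\[
J^0(\xi,\Gamma(\xi))-J^0(\zeta,\Gamma(\xi))-J^0(\xi,\Gamma(\zeta))+J^0(\zeta,\Gamma(\zeta))\le0.
\]
\end{enumerate}
\end{assumption}

In \cite{DDFX}, where $x_0$ is square integrable, Assumptions 2.1, 3.7 and 4.1 imply Assumption \ref{ass:data} with $\alpha=1$. Throughout, we write
\[
\gamma:=\frac{\alpha}{4-\alpha}\in(0,1).
\]

\begin{assumption}\label{ass:ent}
The function $\cE:[0,1]\to[0,\infty)$ is continuous, and $C^1$ on $(0,1)$. There are $\kappa,\theta>0$ such that $u\mapsto\cE(u)+\kappa u^2/2$ is concave and $\int_0^1e^{\theta|\cE'(u)|}du<\infty$.
\end{assumption}

This covers the functions $-u\log u$ and $-(1-u)\log(1-u)$ used in \cite{DDFX,DDFX2}, their sum, and $u(1-u)$. The exponential integrability is used only for the lower bounds.

\subsection{The algorithm}
Given $\bar\xi^0\in\A$ and temperatures $(\lambda_n)_{n\ge1}\subset(0,1]$, define
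\begin{equation}\label{eq:FP}
\xi^n:=\argmax_{\xi\in\A}J^{\lambda_n}(\xi,\Gamma(\bar\xi^{n-1})),\qquad
\bar\xi^n:=\frac1n\sum_{k=1}^n\xi^k,\qquad n\ge1.
\end{equation}
For constant $\lambda_n$ this is Algorithm 1 of \cite{DDFX}. The maximizer exists by Lemma \ref{lem:types} below, and is unique by strict concavity. The \emph{exploitability} of $\xi$ at temperature $\lambda\ge0$ is
\[
\Ex^\lambda(\xi):=\sup_{\zeta\in\A}J^\lambda(\zeta,\Gamma(\xi))-J^\lambda(\xi,\Gamma(\xi)).
\]
We call $\xi$ a \emph{$\lambda$-equilibrium} if $\Ex^\lambda(\xi)=0$. The quantity $\Ex^0$ measures accuracy in the original game.

\subsection{Decomposition into stopping problems}
For fixed $\lambda\ge0$ and $(m,\mu)\in\Gamma(\A)$, set
\[
I_u(\tau):=\E\bigg[\int_0^\tau\big(f(t,X_t,m_t)-\lambda\cE'(u)\big)dt+g(\tau,X_\tau,\mu)\bigg],\qquad u\in(0,1),\ \tau\in\mathcal T.
\]
The next lemma is a form of \cite[Theorem A.2]{DDFX}; see also \cite{BK}. We recall the argument.

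\begin{lemma}\label{lem:types}
Under Assumptions \ref{ass:data} and \ref{ass:ent}, for every $\xi\in\A$,
\[
J^\lambda(\xi,m,\mu)=\lambda\cE(1)+\int_0^1I_u(\tau^\xi(u))\,du,\qquad
\max_{\A}J^\lambda(\cdot,m,\mu)=\lambda\cE(1)+\int_0^1\max_{\mathcal T}I_u\,du.
\]
In particular, if $\xi$ is optimal, then $\tau^\xi(u)$ maximizes $I_u$ for almost every $u$.
\end{lemma}

\begin{proof}
Up to an endpoint, $\{u:t<\tau^\xi(u)\}=(\xi_t,1)$. Moreover, $\cE(\xi_t)=\cE(1)-\int_{\xi_t}^1\cE'(u)du$, and $d\xi$ is the image of Lebesgue measure under $\tau^\xi(\cdot)$. This gives the first identity.

The reward process in $I_u$ is continuous and has an integrable supremum. Hence $I_u$ has a smallest maximizer $\tau_u$, the first time at which this process meets its Snell envelope \cite[Appendix D]{KS}. For $u<u'$, the difference $I_{u'}(\tau)-I_u(\tau)$ is a nonnegative multiple of $\E\tau$. Therefore
\[
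I_u(\tau_u\wedge\tau_{u'})-I_u(\tau_u)=I_u(\tau_{u'})-I_u(\tau_u\vee\tau_{u'})\ge I_{u'}(\tau_{u'})-I_{u'}(\tau_u\vee\tau_{u'})\ge0,
\]
and $\tau_u\le\tau_{u'}$ a.s. The stopping time $\tau(u):=\inf\{\tau_{u'}:u'\in\mathbb Q\cap(u,1)\}$ maximizes $I_u$, by dominated convergence and continuity of $\cE'$. The process $\xi_t:=\mathrm{Leb}\{u:\tau(u)\le t\}$ belongs to $\A$ and satisfies $\tau^\xi(u)=\tau(u)$. The second identity follows.
\end{proof}

\section{Upper bounds for fictitious play}\label{sec:upper}

Assumptions \ref{ass:data} and \ref{ass:ent} are in force in this section.

\subsection{Preliminary results}

\begin{lemma}\label{lem:holder}
For $0<\beta\le\alpha\vee1$ and $\xi,\zeta\in\A$,
\[
\Big|\int h\,d(\mu^\xi-\mu^\zeta)\Big|\le C[h]_\beta\,\|\xi-\zeta\|_2^{\beta/2}.
\]
\end{lemma}

\begin{proof}
Construct $\tau^\xi$ and $\tau^\zeta$ from the same $U$, and enlarge the filtration by $U$ at time $0$. Put $\tau_0:=\tau^\xi\wedge\tau^\zeta$ and $X^*:=1+\sup_{t\le1}|X_t|$, and let $\tau\in\{\tau^\xi,\tau^\zeta\}$. The Burkholder--Davis--Gundy inequality and $\tau-\tau_0\le1$ give
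\[
\E|X_\tau-X_{\tau_0}|^\beta\le C\,\E\big[(X^*)^\beta(\tau-\tau_0)^{\beta/2}\big].
\]
If $\beta>1$, the martingale part of $\nabla_xh(\tau_0,X_{\tau_0})\cdot(X_\tau-X_{\tau_0})$ has mean zero, and its drift part is bounded by $C[h]_\beta X^*(\tau-\tau_0)$. In all cases,
\[
\big|\E[h(\tau,X_\tau)-h(\tau_0,X_{\tau_0})]\big|\le C[h]_\beta\,\E\big[(X^*)^\beta|\tau^\xi-\tau^\zeta|^{\beta/2}\big].
\]
Now $\E[|\tau^\xi-\tau^\zeta|\mid\mathcal F_1]=\int_0^1|\xi_t-\zeta_t|dt=:D$. By the inequalities of Jensen and H\"older, the last expectation is at most
\[
\E\big[(X^*)^\beta D^{\beta/2}\big]\le\E\big[(X^*)^{4\beta/(4-\beta)}\big]^{1-\beta/4}\,\E[D^2]^{\beta/4}\le C\|\xi-\zeta\|_2^{\beta/2}.
\]
Adding the estimates for the two choices of $\tau$ concludes the proof.
\end{proof}

We state the one-step estimate for a general regularizer, as it will be used again in Section \ref{sec:shannon}. For a concave $\cS:\A\to[-\infty,\infty)$, bounded above and not identically $-\infty$, let $\Ex_{\cS}$ denote the exploitability for the reward $J^0+\cS$.

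\begin{lemma}\label{lem:step}
Let $n\ge1$, let $\xi^n$ maximize $\Phi:=J^0(\cdot,\Gamma(\bar\xi^{n-1}))+\cS$, and let $\bar\xi^n=\frac{n-1}n\bar\xi^{n-1}+\frac1n\xi^n$. Put $H_n:=J^0(\cdot,\Gamma(\bar\xi^n))-J^0(\cdot,\Gamma(\bar\xi^{n-1}))$. Then
\[
n\Ex_{\cS}(\bar\xi^n)\le(n-1)\Ex_{\cS}(\bar\xi^{n-1})+n\sup_{\zeta\in\A}\big\{H_n(\zeta)-H_n(\xi^n)+\Phi(\zeta)-\Phi(\xi^n)\big\},
\]
where the first term on the right is omitted for $n=1$.
\end{lemma}

\begin{proof}
The quantity $\Ex_{\cS}(\bar\xi^n)$ equals the supremum in the statement plus
\[
\big(\Phi(\xi^n)-\Phi(\bar\xi^n)\big)+\big(H_n(\xi^n)-H_n(\bar\xi^n)\big).
\]
Both brackets vanish for $n=1$. For $n\ge2$, the first is at most $\frac{n-1}n\Ex_{\cS}(\bar\xi^{n-1})$ by concavity. Since $H_n$ is affine, the second equals $(n-1)(H_n(\bar\xi^n)-H_n(\bar\xi^{n-1}))$, which is nonpositive by monotonicity.
\end{proof}

\subsection{Rates of convergence}

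\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:data} and \ref{ass:ent}, there is $C>0$ such that the following hold for every $\bar\xi^0\in\A$ and every $n\ge1$.
\begin{enumerate}
\item If $\lambda_k=\lambda\in(0,1]$ for all $k$, then $\Ex^\lambda(\bar\xi^n)\le C(1\vee\lambda n)^{-\alpha/(4-\alpha)}$.
\item If $\lambda_k=k^{-\alpha/4}$ for all $k$, then $\Ex^0(\bar\xi^n)\le Cn^{-\alpha/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The norms $\|m^\xi_t\|$ and $\|\mu^\xi\|$ are bounded by $1+\E\sup_t|X_t|^p$. As $\Gamma$ is affine,
\begin{equation}\label{eq:TV}
\sup_t\big\|m_t^{\bar\xi^k}-m_t^{\bar\xi^{k-1}}\big\|+\big\|\mu^{\bar\xi^k}-\mu^{\bar\xi^{k-1}}\big\|\le C/k.
\end{equation}
We combine this with Assumption \ref{ass:data}(3), using the Cauchy--Schwarz inequality for $f$ and Lemma \ref{lem:holder} for $g$. With $r:=\|\zeta-\xi^k\|_2\le1$, we get
\[
|H_k(\zeta)-H_k(\xi^k)|\le C(r+r^{\alpha/2})/k\le Cr^{\alpha/2}/k.
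\]
Apply Lemma \ref{lem:step} with $\cS(\xi)=\lambda_k\E\int_0^1\cE(\xi_t)dt$. Strong concavity gives $\Phi(\zeta)-\Phi(\xi^k)\le-\lambda_k\kappa r^2/2$. Hence
\begin{equation}\label{eq:rec}
k\Ex^{\lambda_k}(\bar\xi^k)-(k-1)\Ex^{\lambda_k}(\bar\xi^{k-1})\le\sup_{0\le r\le1}\Big\{Cr^{\alpha/2}-\frac{\kappa k\lambda_k}2r^2\Big\}\le C(1\vee k\lambda_k)^{-\gamma}.
\end{equation}
Since $\gamma<1$, summing over $k\le n$ proves (1).

For (2), note that $|\Ex^\lambda-\Ex^{\lambda'}|\le|\lambda-\lambda'|\max\cE$. Also, $(k\lambda_k)^{-\gamma}=k^{-\alpha/4}$, and $(k-1)(\lambda_{k-1}-\lambda_k)\le Ck^{-\alpha/4}$ for $k\ge2$. By \eqref{eq:rec}, the increments of $k\Ex^{\lambda_k}(\bar\xi^k)$ are at most $Ck^{-\alpha/4}$. Thus $\Ex^{\lambda_n}(\bar\xi^n)\le Cn^{-\alpha/4}$, and passing to $\Ex^0$ costs at most $\lambda_n\max\cE$.
\end{proof}

\section{Lower bounds for fictitious play}\label{sec:lower}

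For a sequence of temperatures, set
\[
\Lambda_n:=\max\{1,\lambda_1,2\lambda_2,\dots,n\lambda_n\}.
\]
For a constant temperature, $\Lambda_n=1\vee\lambda n$.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,2)$ and let $\cE$ satisfy Assumption \ref{ass:ent}. There exist $c>0$ and a game satisfying Assumption \ref{ass:data} with $p=1$, of the form
\[
X_t=(Z,W_t)\in\R^2,\qquad f=f(t,x),\qquad g(x,\mu)=g_0(x)+\int K(x,x')\,\mu(dt,dx'),
\]
where $g_0$ and $K$ are bounded and $(\alpha\wedge1)$-H\"older continuous, with the following property. For every sequence $(\lambda_k)_k\subset(0,1]$ and every $n\ge2$, the iterates \eqref{eq:FP} started from $\bar\xi^0\equiv1$ satisfy:
\begin{enumerate}
\item For every $\lambda\in[0,1]$,
\[
\Ex^\lambda(\bar\xi^n)\ge c\,(\log n)^{-68}\,\Lambda_n^{-\alpha/(4-\alpha)}.
\]
\item For every $\lambda\in[0,1]$ and every $\lambda$-equilibrium $\hat\xi$,
\[
d_1\big(\mu^{\bar\xi^n},\mu^{\hat\xi}\big)\ge c\,(\log n)^{-35}\,\Lambda_n^{-1/(4-\alpha)}.
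\]
\item If $\lambda_1\ge\dots\ge\lambda_n$, then
\[
\Ex^0(\bar\xi^n)\ge c\,(\log n)^{-68}\,n^{-\alpha/4}.
\]
\end{enumerate}
For $\alpha=1$, the game satisfies Assumptions 2.1, 3.7 and 4.1 of \cite{DDFX}.
\end{theorem}

Claims (1) and (3) match Theorem \ref{thm:upper} up to the logarithmic factors, which we have not optimized. We do not claim that the exponent in (2) is sharp. Since the game does not depend on the schedule, (3) also covers temperatures chosen in terms of $n$ and of the game.

\subsection{Construction of the game}
Given disjoint finite sets $S_0,\dots,S_L$ with union $S$, a \emph{profile} is a choice $a=(a_0,\dots,a_L)$ of one action $a_j\in S_j$ for each $j$. We identify it with the indicator vector of $\{a_0,\dots,a_L\}$ in $\R^S$. The following result is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:finite}
There is an absolute constant $C_*$ with the following property. For every integer $L\ge1$, with $N:=2^L$, there exist disjoint sets $S_0,\dots,S_L$ with $2\le|S_j|\le C_*L$, an antisymmetric matrix $A\in[-C_*,C_*]^{S\times S}$, and profiles $a^0,\dots,a^{N+1}$ such that the vectors
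\[
Y^0:=Aa^0,\qquad Y^n:=A(a^1+\dots+a^n)\quad(n\ge1)
\]
satisfy:
\begin{enumerate}
\item $Y^n(a_j^{n+1})\ge Y^n(s)+1$ for all $0\le n\le N$, $0\le j\le L$ and $s\in S_j\setminus\{a_j^{n+1}\}$;
\item $\langle a^{n+1},Y^n\rangle\ge n$ for all $1\le n\le N$.
\end{enumerate}
\end{proposition}

Let $L_0$ be a large integer depending only on $\cE$. It is chosen so that the finitely many numerical inequalities below hold for all $L\ge L_0$, with $N=2^L$. In particular, $C_*L\le L^2$.

\smallskip
\emph{Blocks and labels.} A \emph{block} is a pair of integers $(L,q)$ with $L\ge L_0$ and $0\le q\le L$. Each block carries its own copy of the game of Proposition \ref{prop:finite}. It also has a weight $w$, a mesh $\eta$, and labels $z_0,\dots,z_L$, given by
\begin{equation}\label{eq:param}
w:=L^{-16},\qquad \eta^{4-\alpha}:=2^{-q}L^{-36},\qquad z_j:=L^3+1+q(L+1)+j.
\end{equation}
We omit the dependence on the block from the notation. For each $L\ge L_0$ we add the \emph{idle label} $L^3$. All these labels are distinct integers, and those associated with $L$ lie in $[L^3,2L^3]$.

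The variable $Z$ gives probability $L^{-16}$ to each label associated with $L$, and the remaining probability to the label $1$. There are $(L+1)^2+1$ labels associated with $L$, so $\E Z^4<\infty$. We take $X_t=(Z,W_t)$, where $W$ is an independent scalar Brownian motion with $W_0=0$, and write $x=(z,y)$.

\smallskip
\emph{Grids.} In a given block, number the elements of $S_j$ from $0$ to $|S_j|-1$, giving $a_j^0$ the number $0$. To the action $s\in S_j$ with number $i$, attach the grid $\G_s:=\eta(i+|S_j|\Z)$. Let $\chi(r):=\cos^2(\pi r/2)\one_{\{|r|\le1\}}$, and set
\[
\chi_s(y):=\chi\big(\dist(y,\G_s)/\eta\big),\qquad\phi_s(z,y):=\chi(z-z_j)\chi_s(y).
\]
Then $\sum_{s\in S_j}\chi_s=1$, and $\chi_s=1$ on $\G_s$.

\smallskip
\emph{Rewards.} Define
\begin{align*}
f(t,z,y)&:=f_z(t):=\frac{z\sinh((1-2t)z)}{\cosh z},\\
g_0(z,y)&:=-\sum_{\text{blocks}}\ \sum_{j=0}^L\chi(z-z_j)\,\eta^{\alpha-1}\dist(y,\eta\Z),\\
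K(x,x')&:=\sum_{\text{blocks}}\eta^\alpha\sum_{s,s'\in S}A(s,s')\phi_s(x)\phi_{s'}(x').
\end{align*}

\begin{lemma}\label{lem:admissible}
This game satisfies Assumption \ref{ass:data} with $p=1$, and $g_0,K$ are bounded and $(\alpha\wedge1)$-H\"older continuous. For $\alpha=1$, it satisfies Assumptions 2.1, 3.7 and 4.1 of \cite{DDFX}.
\end{lemma}

\begin{proof}
The function $f$ is smooth and $|f|\le|z|$. At any point, at most four of the functions $\phi_s$, over all blocks, are nonzero, and their sum is at most $1$. Hence $K(\cdot,x')$ is a combination of functions $k=\eta^\alpha\sum_sA(s,s')\phi_s$, with nonnegative weights of sum at most $1$. Each of these satisfies
\[
|k|\le C\eta^\alpha,\qquad|\nabla k|\le C\eta^{\alpha-1},\qquad\mathrm{Lip}(\nabla k)\le C\eta^{\alpha-2}.
\]
Treating distances below and above $\eta$ separately gives $[k]_\alpha\le C$. So $K$ is bounded and $\sup_{x'}[K(\cdot,x')]_\alpha<\infty$. By antisymmetry of $K$, the same holds in the second variable, and the monotonicity condition holds with equality.

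Similarly, each term of $g_0$ is bounded by $\eta^\alpha$ and is $C\eta^{\alpha-1}$-Lipschitz, and at most two terms are nonzero at any point. This proves the first sentence of the lemma. We also obtain $|g(x,\mu)-g(x,\mu')|\le C\min\{\|\mu-\mu'\|,d_1(\mu,\mu')^{\alpha\wedge1}\}$.

The only remaining requirement in \cite{DDFX} is uniqueness of the best response when $\lambda=0$. We use a familiar argument for Root barriers (see, e.g., \cite{BCH}). Given $Z=z$ and $\mu$, the running reward $f_z$ is strictly decreasing and the stopping reward does not depend on time. Suppose that immediate stopping is optimal at $(t,y)$, and let $t'>t$. A rule which is not a.s.\ immediate earns strictly less from $(t',y)$ than from $(t,y)$. So immediate stopping is the only optimal rule at $(t',y)$.

Now let $\tau$ be the smallest optimal time, and for $r>0$ let $\rho_r$ be the first return of $W$ to $W_\tau$ after $\tau+r$. By the strong Markov property, every optimal time is a.s.\ at most $\rho_r$. Since $\rho_r\downarrow\tau$ a.s.\ as $r\downarrow0$, the optimal time is unique. By the decomposition in Lemma \ref{lem:types}, so is the best response.
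\end{proof}

\subsection{Preliminary estimates}
Fix a block $(L,q)$. For $\xi\in\A$, define $\nu^\xi\in\R^S$ by
\[
\nu^\xi(s):=\frac1w\int\phi_s\,d\mu^\xi=\E\big[\chi_s(W_{\tau^\xi})\mid Z=z_j\big],\qquad s\in S_j.
\]
The map $\xi\mapsto\nu^\xi$ is affine, and $\nu^\xi$ restricts to a probability vector on each $S_j$. Against $\mu^\xi$, the stopping reward of the label $z_j$ is
\begin{equation}\label{eq:h}
h_j^\xi(y)=w\eta^\alpha\sum_{s\in S_j}(A\nu^\xi)(s)\chi_s(y)-\eta^{\alpha-1}\dist(y,\eta\Z).
\end{equation}
Since $w|(A\nu^\xi)(s)|\le wC_*(L+1)\le1/4$, we have
\begin{equation}\label{eq:osc}
\sup h_j^\xi-\inf h_j^\xi\le\eta^\alpha.
\end{equation}

As $Z$ is known at time $0$, the stopping problems of Lemma \ref{lem:types} can be solved separately for each label. For a label $z$ and a temperature $\lambda$, the accumulated running reward in $I_u$ is the strictly concave function
\[
F_u(t):=\int_0^t\big(f_z(r)-\lambda\cE'(u)\big)dr.
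\]
Call $u$ \emph{regular} if $|\cE'(u)|\le L^2$. By Assumption \ref{ass:ent}, the other values of $u$ have measure at most $Ce^{-\theta L^2}\le N^{-5}$. Finally, put
\[
\Delta:=L^6\eta^2\le L^{-12},\qquad e_s(y):=\min\{1,\dist(y,\G_s)/\eta\}.
\]

\begin{lemma}\label{lem:elem}
Let $z\in[L^3,2L^3]$, $\lambda\in[0,1]$, and let $u$ be regular.
\begin{enumerate}
\item The hitting time $\vartheta_s$ of $\G_s$ by a Brownian motion started at $y$ satisfies
\[
\E_y\vartheta_s\le L^4\eta^2e_s(y),\qquad\PP_y(\vartheta_s>\Delta)\le N^{-5}.
\]
\item The maximizer $t_u$ of $F_u$ satisfies $f_z(t_u)=\lambda\cE'(u)$ and $t_u+2\Delta\le1$. Moreover,
\[
F_u\ge F_u(t_u)-4L^{-2}w\eta^\alpha\quad\text{on }[t_u,t_u+\Delta].
\]
\item If $1\le k\le N$ and $k\lambda\le2^q$, then
\[
F_u'\ge-\frac{w\eta^\alpha}{8kL^4\eta^2}\quad\text{on }[0,t_u+2\Delta].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The grid $\G_s$ has spacing $\ell\le L^2\eta$. With $r=\dist(y,\G_s)$, we have $\E_y\vartheta_s=r(\ell-r)\le\min\{r\ell,\ell^2/4\}$. This gives the first bound in (1), and also $\PP_y(\vartheta_s>L^4\eta^2)\le1/4$ for all $y$. By the Markov property, $\PP_y(\vartheta_s>\Delta)\le4^{-L^2}\le N^{-5}$.

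We have $f_z'(t)=-2z^2\cosh((1-2t)z)/\cosh z$. Using $\cosh\le1+|\sinh|$ and $z/\cosh z\le N^{-2}$, we obtain
\begin{equation}\label{eq:fprime}
|f_z'|\le8L^6,\qquad|f_z'|\le4L^3\big(|f_z|+N^{-2}\big).
\end{equation}
The function $f_z$ decreases from $z\tanh z$ to $-z\tanh z$, while $|\lambda\cE'(u)|\le L^2$. So $t_u$ is interior, and
\[
1-t_u\ge\frac{z\tanh z-L^2}{8L^6}\ge\frac1{16L^3}\ge2\Delta.
\]
On $[t_u,t_u+\Delta]$, we have $F_u(t_u)-F_u\le4L^6\Delta^2=4L^{18}\eta^4\le4L^{-18}\eta^\alpha$ by \eqref{eq:param}. This proves (2).

On $[0,t_u]$ we have $F_u'\ge0$. On $[t_u,t_u+2\Delta]$, Gronwall's lemma and \eqref{eq:fprime} give
\[
|f_z|+N^{-2}\le e^{8L^3\Delta}(\lambda L^2+N^{-2})\le4L^22^q/k.
\]
On this interval, by \eqref{eq:fprime} and \eqref{eq:param},
\[
-F_u'\le2\Delta\cdot4L^3\cdot\frac{4L^22^q}k=\frac{32L^{11}2^q\eta^2}k=\frac{32}{L^5}\cdot\frac{w\eta^\alpha}{kL^4\eta^2}.
\]
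This proves (3).
\end{proof}

\subsection{The regularized algorithm follows the finite game}
The finite game has margins of order one, while errors accumulate during $N$ steps. We therefore need each regularized best response to reproduce the prescribed profile with an error much smaller than $1/N$.

\begin{lemma}\label{lem:track}
Let $\bar\xi^0\equiv1$, $n\le N$ and $\Lambda_n\le2^q$. Then
\[
\sum_{s\in S}\big|\nu^{\xi^k}(s)-a^k(s)\big|\le N^{-2},\qquad1\le k\le n.
\]
\end{lemma}

\begin{proof}
We argue by induction on $k$. Assume the bound for $1,\dots,k-1$. Fix $j$, and write
\[
s:=a_j^k,\qquad h:=h_j^{\bar\xi^{k-1}},\qquad\delta:=\frac{w\eta^\alpha}{1\vee(k-1)}\ge\frac{w\eta^\alpha}k.
\]

\smallskip\noindent
\emph{Step 1.} We show that $h$ attains its maximum $h^*$ at every point of $\G_s$, and that
\begin{equation}\label{eq:margin}
h^*-h(y)\ge\frac\delta4e_s(y),\qquad y\in\R.
\end{equation}
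Put $\widetilde Y:=(1\vee(k-1))A\nu^{\bar\xi^{k-1}}$. If $k=1$, then $\widetilde Y=Y^0$, because $\bar\xi^0$ stops at $W_0=0$ and so $\nu^{\bar\xi^0}=a^0$. If $k\ge2$, the induction hypothesis gives $|\widetilde Y-Y^{k-1}|_\infty\le C_*/N\le1/4$. By Proposition \ref{prop:finite}(1), $\widetilde Y(s)$ exceeds every other coordinate of $\widetilde Y$ on $S_j$ by at least $1/2$.

By \eqref{eq:h}, $h$ equals $h^*:=\delta\widetilde Y(s)$ on $\G_s$, and
\[
h^*-h(y)\ge\frac\delta2(1-\chi_s(y))+\eta^{\alpha-1}\dist(y,\eta\Z).
\]
If $\dist(y,\G_s)\le\eta/2$, the second term equals $\eta^\alpha e_s(y)\ge\delta e_s(y)$. Otherwise the first term is at least $\delta/4$. This proves \eqref{eq:margin}.

\smallskip\noindent
\emph{Step 2.} We work conditionally on $Z=z_j$, at temperature $\lambda_k$. Let $u$ be regular, and let $\tau$ maximize $\E[F_u(\tau)+h(W_\tau)]$. We show that
\begin{equation}\label{eq:e}
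\E[e_s(W_\tau)]\le9L^{16}N^{-4}.
\end{equation}
Let $\rho$ be the first time after $t_u$ at which $W$ is in $\G_s$. On $\{\tau>\rho\}$, stopping at $\rho$ is strictly better than stopping at $\tau$, since $h(W_\rho)=h^*$ and $F_u$ is strictly decreasing after $t_u$. Thus $\tau\le\rho$ a.s. By Lemma \ref{lem:elem}(1), the event $B:=\{\tau\le t_u+\Delta\}$ has probability at least $1-N^{-5}$.

Define $\tau'$ to be $\tau$ outside $B$. On $B$, let $\tau'$ be the earlier of $\tau+\Delta$ and the first time from $\tau$ on at which $W$ is in $\G_s$. Then $\tau'\in\mathcal T$, and $\tau'\le t_u+2\Delta$ on $B$. The strong Markov property, \eqref{eq:osc} and Lemma \ref{lem:elem} give, on $B$,
\[
\E[h(W_{\tau'})\mid\mathcal F_\tau]\ge h^*-\eta^\alpha N^{-5},\qquad
\E[F_u(\tau')-F_u(\tau)\mid\mathcal F_\tau]\ge-\frac\delta8e_s(W_\tau).
\]
By \eqref{eq:margin} and the optimality of $\tau$,
\[
0\ge\frac\delta8\E[\one_Be_s(W_\tau)]-\eta^\alpha N^{-5}.
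\]
Since $\eta^\alpha/\delta\le L^{16}N$ and $e_s\le1$, \eqref{eq:e} follows.

\smallskip\noindent
\emph{Step 3.} By Lemma \ref{lem:types}, \eqref{eq:e} applies to $\tau^{\xi^k}(u)$ for almost every regular $u$. We integrate over $u$, recalling that the other values have measure at most $N^{-5}$, and use $1-\chi_s\le2e_s$. This gives $1-\nu^{\xi^k}(a_j^k)\le20L^{16}N^{-4}$. Summing over $j$,
\[
\sum_{s\in S}\big|\nu^{\xi^k}(s)-a^k(s)\big|=2\sum_{j=0}^L\big(1-\nu^{\xi^k}(a_j^k)\big)\le40(L+1)L^{16}N^{-4}\le N^{-2}.\qedhere
\]
\end{proof}

Next, a profitable deviation in the finite game yields one in the stopping game.

\begin{lemma}\label{lem:deviation}
For every $\lambda\in[0,1]$, $\xi\in\A$ and every profile $a$ of the block,
\[
\Ex^\lambda(\xi)\ge w^2\eta^\alpha\Big(\langle a,A\nu^\xi\rangle-\frac14\Big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:types}, $\Ex^\lambda(\xi)$ is a sum of nonnegative contributions, one for each label. Writing $h_j=h_j^\xi$ and $\E_j=\E[\,\cdot\mid Z=z_j]$, the contribution of $z_j$ is
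\[
w\int_0^1\Big(\max_{\tau\in\mathcal T}\E_j\big[F_u(\tau)+h_j(W_\tau)\big]-\E_j\big[F_u(\tau^\xi(u))+h_j(W_{\tau^\xi(u)})\big]\Big)du.
\]
On $\G_{a_j}$, the function $h_j$ equals $v_j:=w\eta^\alpha(A\nu^\xi)(a_j)$. For regular $u$, stop at the first visit to $\G_{a_j}$ after $t_u$, or at $t_u+\Delta$ if this comes earlier. By Lemma \ref{lem:elem} and \eqref{eq:osc}, this earns at least
\[
\max F_u+v_j-4L^{-2}w\eta^\alpha-N^{-5}\eta^\alpha.
\]
For the other $u$, stopping at the maximizer of $F_u$ earns at least $\max F_u+v_j-\eta^\alpha$.

On the other hand, $F_u(\tau^\xi(u))\le\max F_u$, and \eqref{eq:h} gives
\[
\int_0^1\E_j\big[h_j(W_{\tau^\xi(u)})\big]du\le w\eta^\alpha\sum_{s\in S_j}\nu^\xi(s)(A\nu^\xi)(s).
\]
The right-hand sides sum to zero over $j$, since $A$ is antisymmetric. Therefore
\[
\Ex^\lambda(\xi)\ge w^2\eta^\alpha\Big(\langle a,A\nu^\xi\rangle-(L+1)\big(4L^{-2}+2L^{16}N^{-5}\big)\Big),
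\]
and the error term is at most $1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
The properties of the data were checked in Lemma \ref{lem:admissible}. Given the temperatures and $n\ge2$, choose
\[
L:=\max\{L_0,\lceil\log_2n\rceil\},\qquad q:=\lceil\log_2\Lambda_n\rceil.
\]
Since $1\le\Lambda_n\le n$, the pair $(L,q)$ is a block. Moreover, $L\le C\log n$ and $2^q\le2\Lambda_n$. By Lemma \ref{lem:track} and Proposition \ref{prop:finite}(2),
\begin{equation}\label{eq:gap}
\big\langle a^{n+1},A\nu^{\bar\xi^n}\big\rangle\ge1-C_*(L+1)N^{-2}\ge\frac34.
\end{equation}

\smallskip\noindent
\emph{Proof of (1).} By Lemma \ref{lem:deviation} and \eqref{eq:gap},
\[
\Ex^\lambda(\bar\xi^n)\ge\tfrac12w^2\eta^\alpha=\tfrac12L^{-32}\big(2^{-q}L^{-36}\big)^\gamma\ge\tfrac14L^{-68}\Lambda_n^{-\gamma}.
\]

\smallskip\noindent
\emph{Proof of (2).} Since $\Ex^\lambda(\hat\xi)=0$, Lemma \ref{lem:deviation} gives $\langle a^{n+1},A\nu^{\hat\xi}\rangle\le1/4$. The function $\psi:=\sum_{s\in S}(A^\top a^{n+1})(s)\phi_s$ is $CL/\eta$-Lipschitz, and by \eqref{eq:gap},
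\[
\int\psi\,d\big(\mu^{\bar\xi^n}-\mu^{\hat\xi}\big)=w\big\langle a^{n+1},A(\nu^{\bar\xi^n}-\nu^{\hat\xi})\big\rangle\ge\frac w2.
\]
Hence $d_1(\mu^{\bar\xi^n},\mu^{\hat\xi})\ge cw\eta/L\ge cL^{-35}\Lambda_n^{-1/(4-\alpha)}$.

\smallskip\noindent
\emph{Proof of (3).} If $\Lambda_n\le n^{1-\alpha/4}$, the claim follows from (1) with $\lambda=0$. Suppose that $\Lambda_n>n^{1-\alpha/4}$. Then $\Lambda_n>1$, and since the temperatures are nonincreasing,
\begin{equation}\label{eq:sumlambda}
\sum_{k=1}^n\lambda_k\ge\max_{k\le n}k\lambda_k=\Lambda_n.
\end{equation}
Consider the idle label $z=L^3$. Its stopping reward is zero, so in the original game it should stop at time $1/2$. By Lemma \ref{lem:types}, for almost every regular $u$ the time $\tau^{\xi^k}(u)$ equals the $t_u$ associated with $\lambda_k$.

Put $r:=|f_z(t_u)|=\lambda_k|\cE'(u)|$. Between $t_u$ and $1/2$, the function $f_z$ has constant sign and $|f_z|\le r$. By \eqref{eq:fprime}, $|f_z'|\le4L^3(r+N^{-2})$ there. The unregularized loss from stopping at $t_u$ is thus
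\[
\Big|\int_{t_u}^{1/2}f_z(t)dt\Big|\ge\frac{r^2}{8L^3(r+N^{-2})}\ge\frac{r-N^{-2}}{8L^3}.
\]
Let $c_\cE:=\frac12\int_0^1|\cE'(u)|du>0$. By the choice of $L_0$, the integral of $|\cE'|$ over the regular $u$ is at least $c_\cE$, and $nN^{-2}\le1/N\le c_\cE/2$. The unregularized loss of the idle label is affine in the control and nonnegative for every $u$. Using \eqref{eq:sumlambda}, we conclude that
\[
\Ex^0(\bar\xi^n)\ge\frac w{8L^3n}\sum_{k=1}^n\big(c_\cE\lambda_k-N^{-2}\big)\ge\frac{c_\cE\Lambda_n}{16L^{19}n}\ge cL^{-19}n^{-\alpha/4}.
\]
This completes the proof of Theorem \ref{thm:lower}.\qed

\section{Fictitious play with Shannon entropy}\label{sec:shannon}

For $\xi\in\A$ with a.s.\ absolutely continuous measure $d\xi_t=\dot\xi_t\,dt$, set
\[
\mathcal H(\xi):=-\E\int_0^1\dot\xi_t\log\dot\xi_t\,dt\in[-\infty,0].
\]
For all other $\xi$, set $\mathcal H(\xi):=-\infty$. Consider the iteration \eqref{eq:FP} with $J^{\lambda_n}$ replaced by $J^0+\lambda\mathcal H$.

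\begin{theorem}\label{thm:shannon}
Let Assumption \ref{ass:data} hold, and suppose that $\sup_{\xi\in\A}[g(\cdot,\cdot,\mu^\xi)]_\beta<\infty$ for some $\beta\in(0,1]$. Then the iteration with reward $J^0+\lambda\mathcal H$ is well defined for every $\lambda>0$. For every $\bar\xi^0\in\A$ and $n\ge2$, the choice $\lambda=n^{-1/2}$ gives
\[
\Ex^0(\bar\xi^n)\le Cn^{-1/2}\log n.
\]
In particular, this holds in the games of Theorem \ref{thm:lower}.
\end{theorem}

\begin{proof}
\emph{Step 1.} For controls of finite entropy, put $\|\xi-\zeta\|_*^2:=\E\big[(\int_0^1|\dot\xi_t-\dot\zeta_t|dt)^2\big]$. Pinsker's inequality, applied to each of the two densities and their average, gives
\[
\mathcal H\Big(\frac{\xi+\zeta}2\Big)\ge\frac{\mathcal H(\xi)+\mathcal H(\zeta)}2+\frac18\|\xi-\zeta\|_*^2.
\]
Let $(m,\mu)\in\Gamma(\A)$ and $\Phi=J^0(\cdot,m,\mu)+\lambda\mathcal H$. By the last inequality, a maximizing sequence for $\Phi$ is Cauchy for $\|\cdot\|_*$. Along a subsequence, its densities converge almost everywhere, and a.s.\ in $L^1(0,1)$, to the density of some $\xi^*\in\A$. Dominated convergence for $J^0$ and Fatou's lemma for $\mathcal H$ show that $\xi^*$ is a maximizer. The same inequality yields
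\begin{equation}\label{eq:pinsker}
\Phi(\zeta)-\Phi(\xi^*)\le-\frac\lambda4\|\zeta-\xi^*\|_*^2,
\end{equation}
so the maximizer is unique.

\smallskip\noindent
\emph{Step 2.} Every function $h$ satisfies $|h(t,x)-h(0,0)|\le C[h]_\alpha(1+|x|)$. Hence \eqref{eq:TV}, Assumption \ref{ass:data}(3) and the Cauchy--Schwarz inequality give $|H_k(\zeta)-H_k(\xi^k)|\le C\|\zeta-\xi^k\|_*/k$. By Lemma \ref{lem:step} and \eqref{eq:pinsker},
\[
n\Ex_{\lambda\mathcal H}(\bar\xi^n)\le\sum_{k=1}^n\sup_{r\ge0}\Big\{Cr-\frac{k\lambda}4r^2\Big\}\le\frac{C\log n}\lambda.
\]

\smallskip\noindent
\emph{Step 3.} Let $\zeta\in\A$ and $\delta\in(0,1)$. Let $\zeta'$ be the conditional distribution function, given $\mathcal F_1$, of $(\tau^\zeta\wedge(1-\delta))+\delta U'$, where $U'$ is a further independent uniform variable. Then $\zeta'$ is adapted and belongs to $\A$. Its density is at most $1/\delta$, so $\mathcal H(\zeta')\ge\log\delta$.

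Moreover, $\int_0^1|\zeta_t-\zeta_t'|dt\le\delta$ a.s., and so $\|\zeta-\zeta'\|_2\le\sqrt\delta$. By the growth of $f$ and Lemma \ref{lem:holder}, replacing $\zeta$ by $\zeta'$ changes $J^0(\cdot,\Gamma(\bar\xi^n))$ by at most $C\delta^{\beta/4}$. Since $\mathcal H(\bar\xi^n)\le0$, we get
\[
\Ex^0(\bar\xi^n)\le\Ex_{\lambda\mathcal H}(\bar\xi^n)+\lambda\log(1/\delta)+C\delta^{\beta/4}.
\]
Take $\delta=n^{-2/\beta}$ and $\lambda=n^{-1/2}$, and use Step 2.
\end{proof}

\appendix

\section{An auxiliary finite game}\label{app}

We prove Proposition \ref{prop:finite}. The notation introduced here is local to this appendix.

The populations $j=0,\dots,L-1$ are \emph{oscillators}: once started, oscillator $j$ changes its action every $2^j$ steps. In an antisymmetric game, each strict change of best response raises the sum of the maximal scores. We couple the oscillators so that this gain is passed from each one to the next, and finally to population $L$, the \emph{reservoir}. The oscillators then never slow down.

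\smallskip\noindent
\emph{Step 1: the schedule.} Put
\[
M:=400,\qquad P_j:=2^j,\qquad T_j:=2M(2^j-1),\qquad\beta_j:=4-2^{1-j}.
\]
Thus $\beta_{-1}=0$, and for $j\ge0$ we have $2\le\beta_j<4$ and $\beta_j-\beta_{j-1}=2/P_j$. We prescribe profiles $b^t$ for the integers $0\le t<T_L$.

Oscillator $j$ has a dormant action $\partial_j$ and four cyclic actions $0,1,2,3$. It plays $\partial_j$ for $t<T_j$, and $\lfloor(t-T_j)/P_j\rfloor\bmod4$ afterwards.

The reservoir has actions $1,\dots,ML$. Those with $jM<i\le(j+1)M$ form \emph{epoch} $j$ and have length $\ell_i:=2P_j$. Action $i$ is played for $t_{i-1}\le t<t_i$, where $t_i:=\ell_1+\dots+\ell_i$. Epoch $j$ thus occupies the times $T_j\le t<T_{j+1}$.

We use the following functions on the set of all actions, each extended by zero.
\begin{itemize}
\item On the cyclic actions $0,1,2,3$ of oscillator $j$, the triple $(u_j,v_j,w_j)$ takes the respective values
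\[
(1,1,1),\quad(1,-1,-1),\quad(-1,-1,1),\quad(-1,1,-1).
\]
Also, $d_j$ is the indicator of $\partial_j$, and $w_L:=0$.
\item On epoch $j$, $o_j(i):=(-1)^{i-1}$. The indicator of the reservoir action $i$ is $\one_i$.
\item For $1\le j<L$, $\theta_j$ and $\theta_j'$ are the indicators of the first and the last action of epoch $j-1$, and $\pi_j:=\sum_{i\le jM}\one_i$.
\end{itemize}
For such a function $\varphi$, write $[\varphi]=[\varphi](t):=\sum_{r<t}\langle\varphi,b^r\rangle$. Since $M$ is even, the square wave $\langle u_j,b^t\rangle$ coincides with $\langle o_j,b^t\rangle$ during epoch $j$, and with $\langle w_{j+1},b^t\rangle$ afterwards. Also, $\langle d_j,b^t\rangle=\langle\pi_j,b^t\rangle=\one_{\{t<T_j\}}$. Therefore
\begin{equation}\label{eq:null}
[w_{j+1}+o_j-u_j]\equiv0,\qquad[d_j-\pi_j]\equiv0.
\end{equation}

\smallskip\noindent
\emph{Step 2: the matrix.} Write $\varphi\wedge\psi:=\varphi\psi^\top-\psi\varphi^\top$, and set
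\[
c_j:=\beta_ju_j+6v_j-(\beta_{j-1}+1/P_j)w_j,\qquad\psi_j:=(14-3/P_j)\theta_j-8\theta_j'.
\]
With numbers $e_1,\dots,e_{ML}$ to be chosen in Step 4, define the antisymmetric matrix
\begin{align*}
A:={}&\sum_{j=0}^{L-1}\Big(6\,u_j\wedge v_j+\beta_j(w_{j+1}+o_j-u_j)\wedge u_j\Big)\\
&+\sum_{j=1}^{L-1}\Big(c_j\wedge\theta_j+(d_j-\pi_j)\wedge\psi_j\Big)
+\sum_{i=1}^{ML-1}\frac{e_{i+1}}{\ell_i}\,\one_{i+1}\wedge\one_i,
\end{align*}
and the scores
\[
Y(\cdot,t):=Y_{\rm in}+\sum_{r<t}Ab^r,\qquad Y_{\rm in}:=c_0+4d_0+\sum_{j=1}^{L-1}d_j+e_1\one_1.
\]
A term $\varphi\wedge\psi$ contributes $[\psi]\varphi-[\varphi]\psi$ to $Y(\cdot,t)$. In Steps 3 and 4 we prove the following claim.

\smallskip
$(\star)$ \emph{For $0\le t<T_L$, in each population, the action prescribed by $b^t$ has a positive score $Y(\cdot,t)$, which exceeds the score of every other action by at least $1$.}

\smallskip\noindent
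\emph{Step 3: the oscillators.} Fix $j<L$ and write $P=P_j$. By \eqref{eq:null}, the scores of the cyclic actions are the values of
\begin{equation}\label{eq:cyc}
\big(6[v_j]+\beta_j([\theta_j]-[u_j])\big)u_j+6\big([\theta_j]-[u_j]\big)v_j-\big(\beta_{j-1}([\theta_j]-[u_{j-1}])+[\theta_j]/P\big)w_j,
\end{equation}
where $[\theta_0]:=1$ and $[u_{-1}]:=0$. The score of $\partial_j$ is $1+[\psi_j]$ for $j\ge1$, and $4$ for $j=0$.

Two distinct cyclic actions differ in exactly two of the signs $u_j,v_j,w_j$. So if the three terms of \eqref{eq:cyc} are evaluated at one action, its leads over the other three are twice the pairwise sums of these terms.

Suppose first that $t=T_j+kP+r$ with $k\ge0$ and $0\le r<P$. Then $[\theta_j]=P$, and $[u_{j-1}]=[w_j]$ if $j\ge1$. For $k\equiv0,1,2,3\pmod4$, the triple $([u_j],[v_j],[w_j])$ equals, respectively,
\[
(r,r,r),\quad(P+r,P-r,P-r),\quad(2P-r,-r,r),\quad(P-r,r-P,P-r).
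\]
At the prescribed action, the three terms of \eqref{eq:cyc} are therefore
\[
\begin{array}{llll}
6r+\beta_j(P-r),&6(P-r),&-\beta_{j-1}(P-r)-1&\quad\text{if $k$ is even},\\[2pt]
6(P-r)-\beta_jr,&6r,&\beta_{j-1}r+1&\quad\text{if $k$ is odd}.
\end{array}
\]
The first and third terms add up to $6r+1-2r/P$ for even $k$, and to $6(P-r)+1-2r/P$ for odd $k$. Both sums are at least $1$. So are the other pairwise sums, because $\beta_{j-1},\beta_j\in[0,4]$ and $P-r\ge1$. In both cases the total is $6P+1-2r/P\ge6P-1$, while $\partial_j$ has score $6P-2$. This proves $(\star)$ for oscillator $j$ when $t\ge T_j$.

Suppose now that $t<T_j$, so that $j\ge1$ and $[u_j]=[v_j]=0$. If $t\le T_{j-1}$, the cyclic scores are $0$ and the dormant score is $1$. If $T_{j-1}<t<T_j$, then
\[
D:=[\theta_j]-[\theta_j']=\min\{t-T_{j-1},P,T_j-t\}\ge1,\qquad[u_{j-1}]=\dist(t-T_{j-1},2P\Z)\le D.
\]
The coefficient of $w_j$ in \eqref{eq:cyc} then lies in $[-\beta_j[\theta_j],0]$. So the best cyclic action is $0$, with score $(6+1/P)[\theta_j]+\beta_{j-1}[u_{j-1}]$. The dormant score is $1+(6-3/P)[\theta_j]+8D$. It is larger by at least $1-4[\theta_j]/P+4D\ge1$, as required.

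\smallskip\noindent
\emph{Step 4: the reservoir.} Put $x_i:=[\one_i]/\ell_i\in[0,1]$ and $x_0:=1$. By \eqref{eq:null},
\begin{equation}\label{eq:res}
Y(i,t)=e_ix_{i-1}(t)-e_{i+1}\frac{\ell_{i+1}}{\ell_i}x_{i+1}(t)+R(i,t),
\end{equation}
where the second term is absent for $i=ML$, and
\[
R(i,t):=\sum_{j=0}^{L-1}\beta_jo_j(i)[u_j](t)-\sum_{j=1}^{L-1}\Big(\theta_j(i)[c_j](t)+\pi_j(i)[\psi_j](t)\Big).
\]
The function $R$ does not depend on the numbers $e_i$.

We have $|[u_j]|\le2P_j$ and $|[c_j]|\le19P_j$, and both vanish up to time $T_j$. We also have $|[\psi_j]|\le14P_j$, and $[\psi_j]$ changes only during epoch $j-1$. For a given $i$, at most one $o_j(i)$ and at most one $\theta_j(i)$ are nonzero. Consequently, for $t_{i-1}\le t<t_i$ and every reservoir action $i'$,
\begin{equation}\label{eq:R}
\begin{aligned}
|R(i',t)|&\le(8+19+56)\,\ell_i/2\le50\ell_i,\\
|R(i',t+1)-R(i',t)|&\le4+15+14\le50.
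\end{aligned}
\end{equation}

We now choose
\[
e_1:=M,\qquad e_{i+1}:=e_i+1+R(i,t_i)-R(i+1,t_i).
\]
By \eqref{eq:res}, this ensures
\begin{equation}\label{eq:switch}
Y(i+1,t_i)-Y(i,t_i)=1.
\end{equation}
Let $i<ML$ belong to epoch $j$. At time $t_i$, we have $[c_{j'}]=0$ for $j'>j$, and $[u_j]$ equals $\ell_i$ for odd $i$ and $0$ for even $i$. If $i$ is the last action of the epoch, then also $[u_{j+1}]=0$ and $[\psi_{j+1}]=6\ell_i-3$. Hence
\[
e_{i+1}-e_i=\begin{cases}
1+2\beta_j\ell_i&\text{if $i$ is odd},\\
1&\text{if $i$ is even and }i\ne(j+1)M,\\
4-6\ell_i&\text{if }i=(j+1)M.
\end{cases}
\]
From the first action of an epoch with lengths $\ell$ to the first action of the next, $e_i$ increases by $M\beta_j\ell+M+3-6\ell$. This lies between $M\ell$ and $5M\ell$. Since lengths double between epochs, induction gives $M/2\le e_i/\ell_i\le5M$ at the first action of each epoch. Within an epoch, $e_i$ increases, by at most $5M\ell$ in total. Thus
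\begin{equation}\label{eq:ei}
200\le e_i/\ell_i\le10M\qquad\text{for all }i.
\end{equation}

Let $t_{i-1}\le t<t_i$. By \eqref{eq:res}, \eqref{eq:R} and \eqref{eq:ei}, $Y(i,t)=e_i+R(i,t)\ge150\ell_i$. We compare $i$ with the other reservoir actions, when they exist.
\begin{itemize}
\item On $[t_{i-1},t_i]$, the difference $Y(i+1,\cdot)-Y(i,\cdot)$ increases by at least $200-100$ at each step. By \eqref{eq:switch}, it is at most $-1$ before time $t_i$.
\item The difference $Y(i,\cdot)-Y(i-1,\cdot)$ equals $1$ at time $t_{i-1}$, and increases on $[t_{i-1},t_i]$ for the same reason.
\item For $i'\ge i+2$, $Y(i',t)=R(i',t)\le50\ell_i$.
\item For $i'\le i-2$, $Y(i',t)\le e_{i'}-e_{i'+1}+50\ell_i\le56\ell_i$.
\end{itemize}
This completes the proof of $(\star)$.

The entries of $A$ are bounded by an absolute constant. Indeed, each of the families $(u_j)_j$, $(\theta_j)_j$, $(\psi_j)_j$ and $(\one_i)_i$ has pairwise disjoint supports. So a given entry receives a bounded number of contributions, each bounded in view of \eqref{eq:ei}. Likewise, $-9\le Y_{\rm in}\le M$.

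\smallskip\noindent
\emph{Step 5: initialization.} As in \cite{Wang,ALW}, we generate the initial scores by a setup move. Add to each population $j$ two actions $\circ_j$ and $*_j$, and call the resulting set $S_j$. Extend $A$ by
\[
A(*_j,\circ_j):=1,\qquad A(s,*_j):=Y_{\rm in}(s)+10\quad\text{for the old actions $s$ of population $j$},
\]
by antisymmetry, and by zero elsewhere. Define
\[
a^0:=(\circ_j)_j,\qquad a^1:=(*_j)_j,\qquad a^{t+2}:=b^t\quad(0\le t<N),
\]
which is possible since $N\le T_L$.

The vector $Y^0=Aa^0$ equals $1$ on the actions $*_j$ and $0$ elsewhere. For $n\ge1$, $Y^n$ equals $Y(\cdot,n-1)+10$ on the old actions and is nonpositive on the new ones. Thus $(\star)$ gives Claim (1) of Proposition \ref{prop:finite}.

Finally, population $0$ changes its action at every step. By Claim (1), $\langle a^{n+1},Y^n\rangle\ge\langle a^n,Y^n\rangle+1$. By antisymmetry, $\langle a^1,Y^1\rangle=0$ and $\langle a^n,Y^n\rangle=\langle a^n,Y^{n-1}\rangle$ for $n\ge2$. Claim (2) follows by induction.\qed

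\end{document}
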